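# Lower Bounds for $L_p$ Minimization beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, He and He showed that an $\epsilon$-KKT point of the nonnegative $L_2-L_p$ problem, no worse than a given starting point, can be reached in $O(\log\epsilon^{-1})$ iterations. We ask whether least squares can be replaced by another convex loss. Fix a rational $p\in(0,1)$ and any nonnegative, differentiable, piecewise smooth convex loss that is not quadratic and has efficiently computable derivatives. We prove that the task is then PLS-hard, even for bounded and well-conditioned data. Unconditionally, methods that move along segments inside the initial level set need $\epsilon^{-c}$ steps for some $c>0$. Both results also hold for the loss $|t|^q$ with rational $q\in(1,2)\cup[3,\infty)$. For rational $q\in(2,3)$ we prove UEOPL-hardness.

**Keywords** Nonconvex optimization · Bridge regression · KKT points · Complexity lower bounds

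**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17

## 1 Introduction

For a convex loss $\ell$ and $0<p<1$, we study the problem

$$\begin{aligned}\text{Minimize}\quad&h(x)=\sum_i\ell(A_ix-b_i)+\sum_{j=1}^n x_j^p\\ \text{Subject to}\quad&x\ge0.\end{aligned}\tag{1}$$

The loss $\ell(t)=t^2/2$ gives the $L_2-L_p$ problem. Other standard choices are the logistic loss $\log(1+e^{-t})$, the Poisson loss $e^t-t$, the Huber loss and $|t|^q$.

Global minimization of such models is strongly NP-hard [3,5], so algorithms aim for $\epsilon$-KKT points. The origin is always a KKT point. The meaningful task is to find one that is no worse than a given starting point.

For general smooth losses, the known bounds for approximate stationarity are powers of $\epsilon^{-1}$. Bian, Chen and Ye [2] obtain $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$, and Chen, Toint and Wang [4] lower the exponent by using higher derivatives. For least squares, Ge, He and He [9] obtain $O(\log\epsilon^{-1})$. For fixed $p$, their hidden factor is polynomial in $n$, the magnitudes of the data and the radius of the level set. Their key step [9, Lemma 3] uses the negative fourth derivative of $x^p$ to turn a nearly flat direction into a large decrease. A quadratic loss has no fourth derivative to interfere with it.

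Earlier lower bounds do not tell us whether this restriction on the loss is needed. Fearnley et al. [7] prove that finding a KKT point of a box-constrained quadratic program is CLS-complete; see also [6]. Their gates rely on the box constraints, while in (1) a zero coordinate satisfies its KKT condition automatically. Hollender and Zampetakis [12] prove PLS-completeness for stationary points of functions given by Turing machines on an unbounded domain. Ahmadi and Hall [1] prove NP-hardness results for approximate critical points of polynomials. These constructions choose the objective freely. In (1), both nonlinearities are fixed in advance.

We show that the restriction is needed. Under the regularity and computability assumptions of Section 2, **every non-quadratic piecewise smooth convex loss makes the task PLS-hard**, however close to quadratic it is. The same holds for $|t|^q$ with $1<q<2$ or $q\ge3$. For $2<q<3$, a different construction gives hardness for UEOPL, a class that contains parity games, simple stochastic games and the P-matrix linear complementarity problem [8]. So among rational $q>1$, only $q=2$ can admit a running time polynomial in the input size and $\log\epsilon^{-1}$, unless all of these problems are solvable in polynomial time.

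The results concern first-order points, so saddle points are acceptable answers. Our instances have bounded data, a bounded level set and a bounded condition number. On instances with these bounds, the algorithm of [9] for least squares takes $\mathrm{poly}(n)\log\epsilon^{-1}$ iterations.

Section 2 divides the losses into three cases. Section 3 treats the first case and develops the common tools. Section 4 treats the other two.

**Notations:** $C$ and $c$ are positive constants that depend only on $\ell$ and $p$. Each reduction fixes an integer $B$ of polynomial bit length. We write $O^*(z)$ for a quantity bounded by $|z|B^C$, and call $O^*(1)$ quantities *moderate*. Parameters are chosen one after another. Unless stated otherwise, a "large" or "small" parameter is a suitable fixed power of $B$, and the $O^*$ bounds used to choose it do not depend on it.

## 2 A 3-Case Construction

We fix $\ell$ and $p$ subject to two assumptions.

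**Assumption 1** *The exponent $p\in(0,1)$ is rational. The loss $\ell:\mathbb R\to[0,\infty)$ is convex, continuously differentiable, and not a polynomial of degree at most two. Either $\ell(t)=|t|^q$ with rational $q>1$, or $\ell$ is piecewise smooth: finitely many rational breakpoints cut $\mathbb R$ into closed intervals on which $\ell$ is $C^5$.*

**Assumption 2** *On each bounded interval, the first four derivatives of $\ell$ at a rational point of smoothness can be computed within $2^{-j}$ in time polynomial in $j$ and the length of the point.*

The logistic, Poisson and Huber losses satisfy both assumptions. We use the KKT notion of [9].

**Definition 1** A point $x\ge0$ is an *$\epsilon$-KKT point* if some $y\ge0$ satisfies $\|[\nabla h(x)-y]_{\mathrm{supp}(x)}\|\le\epsilon$ and $x^Ty\le\epsilon$. Given rational $(A,b,x^0,\epsilon)$, the problem *Descent-KKT* asks for an $\epsilon$-KKT point in
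$$\mathcal L=\{x\ge0:\ h(x)\le h(x^0)+\epsilon\}.$$

**Definition 2** A family of instances is *well scaled* if the $n$ singular values of $A$ lie in $[c,C]$, $\|b\|_\infty\le C$, $h(x^0)\le Cn$, $\mathcal L\subset[c,C]^n$, and every input number has $O(\log\epsilon^{-1})$ bits.

**Lemma 1** *After possibly replacing $\ell(t)$ by $\ell(-t)$, one of the following holds.*

- *Case 1: $\ell$ is $C^5$ with $\ell''''>0$ on some open interval.*
- *Case 2: $\ell$ is piecewise smooth, and at some breakpoint either $\ell''$ jumps up, or $\ell''$ is continuous and $\ell'''$ jumps up.*
- *Case 3: $\ell(t)=|t|^q$ with $2<q<3$.*

*Proof* The loss $|t|^q$ is in Case 1 for $1<q<2$ or $q>3$, and in Case 2 for $q=3$. Suppose that $\ell$ is piecewise smooth and neither case applies. Reflection reverses a jump of $\ell''$, so $\ell''$ is continuous. It is concave on each piece and its slope never jumps up, so it is concave on $\mathbb R$. A nonnegative concave function on $\mathbb R$ is constant. This contradicts Assumption 1. □

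Reflection only changes the signs of $A$ and $b$. In every case we can fix a rational $t_0$ near which $\ell$ is $C^5$, with $\ell'(t_0)\ne0$ and $\alpha:=\ell''(t_0)>0$. In Case 1 we also require $\ell''''(t_0)>0$. The function
$$S(u)=\ell(t_0+u)+\ell(t_0-u)-2\ell(t_0)=\alpha u^2+\kappa u^4+O(|u|^5),\qquad\kappa=\ell''''(t_0)/12,$$
is convex and nonnegative.

Our basic component is a *cell* of four variables. Along one direction of a cell, the curvatures of the loss and the penalty cancel, which exposes the non-quadratic part of $\ell$. Two of the variables block the long moves used in [9]. We couple many cells weakly and encode a search problem near their common centre. Table 1 lists what a cell provides in each case.

**Table 1** Summary of the three cases

| | Shape along the flat direction | Examples | Hardness |
|---|---|---|---|
| Case 1 | a quartic well | logistic, Poisson, $1<q<2$, $q>3$ | PLS |
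| Case 2 | a flat interval between two walls | Huber, $q=3$ | PLS |
| Case 3 | the same, with inverse-polynomial error | $2<q<3$ | UEOPL |

## 3 Computational Complexity Analysis

We pass from a circuit to a quadratic program, then to a quartic polynomial, and finally to (1).

We start from the PLS-complete problem ITER [12, Definition 2.2], in the following form. Given a circuit $\mathcal C$ on $k$-bit integers with $\mathcal C(0)>0$, find $u$ with $u<\mathcal C(u)$ and $\mathcal C(\mathcal C(u))\le\mathcal C(u)$. In the spirit of [10], we encode its iteration as a walk through the solutions of a constraint system.

A *block* is a topologically ordered list of $w>k$ binary gates. It reads $u$, ends with the bits of $\mathcal C(u)$, and contains a *test gate* that checks $\mathcal C(u)>u$. Put $B=2^kw$. Place nine blocks on a ring of *sites* $\mathbb Z_{9w}$, each block reading the output of the preceding one. The parents of a site lie fewer than $2w$ places behind it.

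The *values* of a site are a blank $\bot$ and the pairs of input bits of its gate. At a test gate we keep only the pairs with output 1. One further site, the clock, has the times $t\in\mathbb Z_{9w}$ as its values. There are two kinds of *conflict*:

- A pair conflicts with each pair at a parent site whose output differs from the corresponding input bit.
- Time $t$ conflicts with $\bot$ at sites $t-6w+1,\dots,t-1$, and with all pairs at sites $t+1,\dots,t+3w-1$.

Time $t$ thus leaves only the *head* $t$ and the *tail* $t-6w$ unrestricted.

An assignment of one value to each site is *valid* if it has no conflict. Its *number* $u_t$ is the output of the block preceding the block of the head. It is *terminal* if the head is a test gate and $\mathcal C(u_t)\le u_t$. The input of the preceding block then solves ITER.

The initial assignment $\sigma^0$ has time $6w$. Its first six blocks hold the first six iterations from 0, and its other sites are blank. If one of these six tests fails, ITER is already solved.

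Introduce a variable $X_v$ for each of the $N$ values. Call $v$ *heavy* if $X_v\ge1/(20w)$. A *rounding* of $X$ is an assignment of heavy values. We call $X$ *readable* if every site has a value with $X_v\ge1/(10w)$ and every rounding is valid.

Let $m_i$ be the sum of $X$ over the values of site $i$. Let $Z_t(X)=\sum_{i<k}2^i\bar m_{t,i}$, where $\bar m_{t,i}$ is the sum of $X$ over the site holding bit $i$ of $u_t$, omitting the pairs with output 1. Define
$$V_t(X)=3wZ_t(X)+3\big(w-(t\bmod w)\big)+X_{\bot\text{ at }t}+\sum_{\text{pairs }v\text{ at }t-6w}X_v,$$
$$V(X)=\sum_tX_tV_t(X),\qquad F(X)=V(X)+M\Big[\sum_i(m_i-1)^2+\sum_{\text{conflicts }\{v,v'\}}X_vX_{v'}\Big].$$
Let $\Gamma$ be a moderate bound on $V$ and its first and second partial derivatives on $[0,2]^N$. The indicator vector $X^0$ of $\sigma^0$ has $F(X^0)\le\Gamma$.

**Lemma 2** *Choose $M$ large and then $\delta$ small. Every $X\ge0$ with $F(X)\le\Gamma+2$ is readable and lies in $[0,2]^N$. If also*
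$$\partial_vF(X)\ge-\delta\ \text{ for all }v,\qquad\partial_vF(X)\le\delta\ \text{ whenever }X_v>\delta,\tag{2}$$
*then every rounding of $X$ is terminal.*

*Proof* The coefficients of $V$ are nonnegative. So each $(m_i-1)^2$, and the sum over conflicts, is at most $(\Gamma+2)/M$. This proves the first claim.

Assume (2), and let $\sigma$ be a non-terminal rounding with time $t$. Call $v$ *supported* if $X_v>\delta$. Let $\pi_v$ be the sum of $X$ over the values in conflict with $v$. If $v$ is supported and $v'$ belongs to the same site, (2) gives
$$\partial_vV+M\pi_v\le\partial_{v'}V+M\pi_{v'}+2\delta.$$
A heavy $v'$ has $M\pi_{v'}\le20w(\Gamma+2)$. For large $M$ this forces $\pi_v<1/(20w)$, so no supported value conflicts with a heavy one. The same inequality shows that if $v'$ conflicts with no supported value, then
$$\partial_vV-\partial_{v'}V\le(MN+2)\delta.\tag{3}$$

Compatibility with $\sigma$ has three consequences.

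- The supported times are among $t-1,t,t+1$.
- Outside the head and tail, supported values are blank or nonblank as time $t$ prescribes.
- At sites $t-4w,\dots,t-1$, only the value of $\sigma$ is supported, since the parents of these sites are nonblank.

We now apply (3) four times.

*Step 1.* By the last consequence, $Z_{t-1}$ and $Z_t$ are within $O^*(M^{-1/2}+\delta)$ of $2^k-1-u_{t-1}$ and $2^k-1-u_t$. Inside a block, $u_t=u_{t-1}$. Across a block boundary, the test gate gives $u_t\ge u_{t-1}+1$. So, up to a small error, the first two terms of $V_t$ sum to at least 3 less than those of $V_{t-1}$, and its last two terms sum to at most 2. Hence $V_{t-1}-V_t\ge1/2$. By (3), time $t-1$ is not supported.

*Step 2.* The blank at the tail now conflicts with no supported value. The function $V_{t+1}$ does not involve this site. Each pair $v$ there therefore has $\partial_vV-\partial_\bot V\ge X_t-N\Gamma\delta$. By (3), only the blank is supported at the tail.

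*Step 3.* Since $\sigma$ is not terminal, the correct input pair $v$ is a value of the head. It conflicts with no supported value, because the children of the head are blank. The function $V_{t+1}$ charges $\bot$ at least as much as $v$, so $\partial_\bot V-\partial_vV\ge X_t-N\Gamma\delta$. Thus $\bot$ is not supported at the head. The other pairs conflict with $\sigma$, so $v$ is the only supported value there.

*Step 4.* Time $t+1$ now conflicts with no supported value. As in Step 1, $V_t-V_{t+1}\ge1/2$. This contradicts (3). □

Next we remove the constraints. Consider a function $\Phi(z)$ with a starting point $z^0$, a margin $\gamma\in[B^{-C},1]$, and a polynomial map $X(z)$ of degree at most two. We call it a *trap* if:

- $X_v(z^0)=1$ for the values $v$ of $\sigma^0$;
- the set $\{\Phi\le\Phi(z^0)+\gamma\}$ lies in a moderate ball, and $X(z)$ is readable on it;
- at each point of this set with $\|\nabla\Phi\|\le\gamma$, all roundings are terminal.

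**Lemma 3** *One can construct in polynomial time a trap $\Psi(\tau)=\sum_j\tau_j^4+Q(\tau)$, where $Q$ is quadratic with moderate rational coefficients.*

*Proof* *Step 1.* Substitute $X_v=y_v^2$, as in [15], and add terms that keep $y_v$ away from zero:
$$P(y,r)=F(X)+\sum_v\big[M(y_vr_v-1)^2+\delta^5r_v^4\big].$$
Start at $y_v=1$ on $\sigma^0$ and $y_v=\delta$ elsewhere, with $r_v=1/y_v$. For small $\delta$ the starting value is at most $\Gamma+1$.

Where $P\le\Gamma+2$, we have $F\le\Gamma+2$ and $|y_vr_v-1|\le1/2$. Also $r_v$ is moderate, and hence so is $1/y_v$. The identity
$$y_v\partial_{y_v}P-r_v\partial_{r_v}P=2X_v\partial_vF-4\delta^5r_v^4$$
shows that, for a small margin $\gamma$, the condition $\|\nabla P\|\le\gamma$ puts $\partial_vF$ within $\delta/2$ of $2\delta^5r_v^4/X_v$. This number is nonnegative, and it is at most $11\delta^2$ if $X_v>\delta$. So (2) holds, and $P$ is a trap. With $z=(y,r)$, we also have $P(z)\ge B^{-C}\|z\|^4-B^C$.

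*Step 2.* Let $t_j(z)$ run through the forms $z_i$ and $z_i+z_{i'}$. Their squares span all quadratic forms. Hence $P(z)=Q_0(z,(t_j^2)_j)$ for a quadratic $Q_0$.

Replacing each $t_j^2$ by $v_j=t_j^2+u_j$ changes the value by $O^*((1+\|z\|^2)\|u\|+\|u\|^2)$. After we add a large multiple of $\|u\|^2$, the growth condition of Lemma 7 (see Appendix) therefore holds. By that lemma,
$$Q_0(z,v)+2K^4\sum_j(v_j-t_j^2)^2$$
is a trap for large $K$. Passing from $(z,u)$ to $(z,v)$ costs only a moderate factor in the margin.

*Step 3.* For $\rho_\pm=R\pm v/(6R)$, direct expansion gives
$$\tfrac12(\rho_-+t)^4+\tfrac12(\rho_--t)^4+\rho_+^4=(v-t^2)^2+E(t,v)+6R^2t^2-\tfrac23v^2+2R^4,$$
where $E=t^2v^2/(6R^2)+v^4/(648R^4)$. Add $2K^4\sum_jE(t_j,v_j)$ to the trap. This term is nonnegative, and on the level set its value and gradient are $O^*(R^{-2})$. For large $R$ we still have a trap, with half the margin. It is a quadratic plus a sum of fourth powers of affine forms, with $K\rho_+$ listed twice.

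*Step 4.* Select one copy of each $K\rho_+$, and the forms $K(\rho_-+t_j)$ for which $t_j$ is a coordinate $z_i$. These form a coordinate system with a moderate inverse. Add a new variable to each remaining form. All the forms together now give a coordinate system $\tau$, so the growth condition holds again. Penalizing the new variables by Lemma 7 yields $\Psi$. □

We now build a cell. A *model function* is a function of the form (1), with real data, plus a constant. Inequalities for model functions refer to feasible points.

**Lemma 4** *Fix $a_0>0$ and $\kappa_1<2\kappa a_0^4$. For every sufficiently small constant $r>0$, there are $a\in[a_0/2,a_0]$ and a model function $g$ on $\mathbb R^4_+$ with the following properties. They are stated in affine coordinates $(t,s)\in\mathbb R\times\mathbb R^3$ centred at a positive point, and $D=\{|t|\le2r,\ \|s\|\le r\}$.*

1. *$g-S(at)$ is a model function, and it is at least 1 outside $D$.*
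2. *$g\ge\kappa_1t^4+\|s\|^2$ on $D$.*
3. *$g$ is $C^5$ near the centre. Its Taylor expansion has none of the monomials $1,t,t^2,t^3,s_i,ts_i$.*

*Proof* All parameters in this proof are constants. For an integer $N_0$, put
$$T(u)=N_0\Big[\ell\Big(t_0+\frac{u}{N_0\ell'(t_0)}\Big)-\ell(t_0)\Big].$$
Then $T'(0)=1$ and $T''(0)=O(1/N_0)$, and $T''''=O(N_0^{-3})$ on bounded sets. Given $\omega,R>0$, use the variable $x=\omega^{1/p}(1+u/R)$ to form the model function
$$\psi(u)=\omega\big[(1+u/R)^p-1\big]+T(-\omega pu/R)+S(au),\qquad u\ge-R.$$
We have $\psi(0)=\psi'(0)=0$. Choose $a>0$ so that $\psi''(0)=0$. As $N_0\to\infty$, $a^2$ increases to $\omega p(1-p)/(2\alpha R^2)$.

The nonconstant even Taylor coefficients of $(1+z)^p$ are negative. Comparing with $z=1$ gives
$$(1+z)^p+(1-z)^p-2+p(1-p)z^2\ge-z^4\qquad(|z|\le1).$$
So for $|t|\le r\le R$,
$$\psi(t)+\psi(-t)\ge2\big[S(at)-\alpha a^2t^2\big]-\big(\omega R^{-4}+O(N_0^{-3})\big)t^4.$$

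Let $\psi_1$ have a large $R$ and $\omega=2\alpha a_0^2R^2/(p(1-p))$. Its coefficient $a$ is the one in the statement. Let $\psi_2$ have $R=r$ and a small $\omega$. Fix $\kappa_2\in(\kappa_1,2\kappa a_0^4)$. Choose first $r$, then these two parameters, and then $N_0$. We obtain
$$G(t):=\psi_1(t)+\psi_1(-t)+\psi_2(t)+\psi_2(-t)\ge\kappa_2t^4\qquad(|t|\le r).$$
For an integer $K$, define
$$g=\psi_1(t)+\psi_1(-t+s_1)+\psi_2(t+s_2)+\psi_2(-t+s_3)+K\sum_{i=1}^3S(s_i).$$
Property 3 holds because each $\psi_i$ vanishes to second order and $G$ is even. In a neighbourhood of the centre that does not depend on $K$,
$$g\ge\kappa_2t^4-Ct^2\|s\|+(K\alpha/2-C)\|s\|^2.$$
This gives property 2 in that neighbourhood for large $K$.

Suppose that property 1 or 2 fails at some point for arbitrarily large $K$. At these points $K\sum S(s_i)$ is bounded, because model functions are bounded below. So $s\to0$. Feasibility of the two $\psi_2$ terms gives $|t|\le r+\|s\|$. The points therefore eventually lie in $D$ and violate property 2, so they lie outside the neighbourhood. A limit point has $0<|t|\le r$ and $G(t)\le\kappa_1t^4$, a contradiction. □

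We couple cells $g_j(t_j,s_j)$ as follows. Each $g_j$ is obtained from $g$ by possibly lowering $a$ to $a_j\ge c$ in the term $S(at)$, and adding loss terms in $t$ and a constant. The matrix norm, offsets and constant term of each cell are bounded by $C$. The numbers of cells and of terms are moderate.

Fix a constant $e\in(2,4]$ and a quadratic $Q(\tau)=\tau^THτ+f^T\tau$ with moderate coefficients. For small $\eta$, put $\tau=t/\eta$ and
$$h=\sum_j\big[g_j(t_j,s_j)-S(a_jt_j)+S(a_jt_j+\xi_j)\big],\qquad\xi_j=\frac{\eta^{e-1}(H\tau+f)_j}{2\alpha a_j}.\tag{4}$$
This is an instance of (1) up to an additive constant.

**Lemma 5** *Suppose that $g_j-S(a_jt)\ge1/2$ outside $D$, and that $g_j\ge c(|t|^e+\|s\|^2)-O^*(\eta^e)$ on $D$. Then $h\le O^*(\eta^e)$ implies that all cells lie in $D$, that $\tau$ is moderate, and that $\|s\|^2=O^*(\eta^e)$. For moderate $\tau$, the function*
$$\eta^{-e}\Big(h-\sum_jg_j\Big)-Q(\tau)$$
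*and its gradient in $\tau$ are $O^*(\eta^{e-2})$.*

*Proof* Each bracket in (4) is at least the penalty of its four variables minus $C$. So $x$ is moderate and $\xi_j=O^*(\eta^{e-2})$.

Outside $D$, a bracket is at least $1/2$. On $D$, convexity of $S$ makes it at least $g_j-C|t_j||\xi_j|\ge-O^*(\eta^{e-2})$. Hence all cells lie in $D$, and
$$c\sum_j\big(|t_j|^e+\|s_j\|^2\big)\le O^*(\eta^e)\,(1+\|\tau\|^2).$$
The bounds follow because $e>2$. Finally,
$$S(a_jt_j+\xi_j)-S(a_jt_j)=2\alpha a_jt_j\xi_j+\alpha\xi_j^2+O^*(\eta^{e+2}),$$
and this expansion may be differentiated in $\tau$. The leading terms sum to $\eta^eQ(\tau)$. □

In each application $h(x^0)=O^*(\eta^e)$. We set $\epsilon=\eta^5$ and round $A,b,x^0$ to accuracy $\eta^6$.

This rounding does not affect the localization in Lemma 5. A bracket whose penalty exceeds a suitable constant remains at least 1. In every other bracket the arguments of $\ell$ are bounded, so its value changes by $O^*(\eta^6)$. On $\mathcal L$, the arguments will lie near $t_0$, near a breakpoint, or near 0 with $q>2$. There $\ell'$ is Lipschitz, so gradients also change by $O^*(\eta^6)$.

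The matrix $A$ is a small perturbation of a block diagonal matrix. Its blocks are bounded and contain the rows $a_jt$ and $s_i$. The set $\mathcal L$ is close to the positive centre. Thus the instances are well scaled, and every $\epsilon$-KKT point in $\mathcal L$ has $\|\nabla h\|\le C\epsilon$.

**Theorem 1** *Under Assumptions 1 and 2, the following hold in Case 1.*

1. *Descent-KKT is PLS-hard on well-scaled instances.*
2. *There are well-scaled instances with $\epsilon\to0$ and size $(\log\epsilon^{-1})^{O(1)}$ in which every polygonal path inside $\mathcal L$ from $x^0$ to an $\epsilon$-KKT point has at least $\epsilon^{-c}$ segments.*

*Proof* 1. Take $g_j=g$ with $a_0=1$ and $\kappa_1>0$, and let $e=4$. Put $s=\eta^2\hat s$. By Lemma 4 and Taylor's theorem, for moderate $(\tau,\hat s)$,
$$\eta^{-4}g(\eta\tau,\eta^2\hat s)=\kappa'\tau^4+(\hat s-\tau^2d)^T\Lambda(\hat s-\tau^2d)+O^*(\eta),$$
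and the error bound also holds for gradients. The constants $\kappa',d,\Lambda$ come from completing the square. Property 2 gives $\kappa'\ge\kappa_1$ and $\Lambda\succeq I$.

Use (4) with the quadratic $\kappa'Q$, where $Q$ is from Lemma 3 with its constant term dropped. On $\mathcal L$, in value and gradient,
$$\eta^{-4}h=\kappa'\Psi(\tau)+\sum_j(\hat s_j-\tau_j^2d)^T\Lambda(\hat s_j-\tau_j^2d)+O^*(\eta).$$
Start at the starting point $\tau^0$ of $\Psi$, with $\hat s_j=(\tau_j^0)^2d$. Then $\Psi(\tau)\le\Psi(\tau^0)+O^*(\eta)$ throughout $\mathcal L$.

At an $\epsilon$-KKT point, the derivatives in $\hat s$ give $\hat s_j-\tau_j^2d=O^*(\eta)$. The derivatives in $\tau$ then give $\nabla\Psi(\tau)=O^*(\eta)$. For small $\eta$, every rounding of $X(\tau)$ is terminal. We find one by choosing an approximately largest entry at each site. By Assumption 2, the reduction runs in polynomial time.

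2. Take $\mathcal C(u)=\min\{u+1,2^k-1\}$ with $w=O(k)$. Then $\epsilon=2^{-\Theta(k)}$. The initial number is 6 and the terminal number is $2^k-1$.

Two valid assignments that differ at one site have numbers that differ by at most one. Indeed, a change of the clock moves it by one place. With the clock fixed, a site holding a bit of the number cannot change, because its parents determine it.

Along a segment in $\mathcal L$, each $X_v$ is a polynomial of degree at most two. So $v$ is heavy on at most two closed intervals. Follow the segment, keeping each chosen value until its interval ends. At that point, switch to a heavy value whose interval continues, one site at a time. Every assignment met is a rounding, and there are at most $2N$ switches per segment. The path therefore needs at least $(2^k-7)/(2N)\ge\epsilon^{-c}$ segments for large $k$. □

Part 2 needs no complexity assumption. It applies to every method whose steps decrease a convex majorant of $h$ that is tight at the current point. Examples are iteratively reweighted $L_1$ minimization and the step that [9] takes in its locally convex case.

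## 4 The Cases with Singular Losses

In Cases 2 and 3 we use a singularity of $\ell$ to build walls. We add to cell $j$ loss terms whose sum, up to a constant, is
$$\alpha_jt^2+\chi_j(t)+O(t^4).$$
Here $0\le\alpha_j\le C$, the function $\chi_j$ is the wall, and the remainder has derivative $O(|t|^3)$. Take $a_0$ to be a large constant, and cancel the quadratic term by setting $a_j^2=a^2-\alpha_j/\alpha$.

By Lemma 4, $g_j\ge\chi_j(t)+\|s\|^2-Ct^4$ on $D$, with $C$ independent of $r$. Near the centre,
$$g_j(t,0)-\chi_j(t)=O(t^4),\qquad\partial_t(g_j-\chi_j)=O(|t|^3+|t|\|s\|+\|s\|^2).$$

Suppose that Lemma 5 applies with $2<e<4$, and start at a moderate $\tau^0$ with $s=0$. Put
$$\Theta(\tau)=\eta^{-e}\sum_j\chi_j(\eta\tau_j)+Q(\tau).$$
On $\mathcal L$ we have $\eta^{1-e}\partial_t(g_j-\chi_j)=O^*(\eta^{2-e/2})$. Consequently
$$\Theta(\tau)\le\Theta(\tau^0)+O^*(\eta^c)\ \text{ on }\mathcal L,\qquad\nabla\Theta(\tau)=O^*(\eta^c)\ \text{ at its }\epsilon\text{-KKT points}.\tag{5}$$

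**Theorem 2** *Under Assumptions 1 and 2, both conclusions of Theorem 1 hold in Case 2.*

*Proof* Let $t_1$ be the breakpoint, and extend the piece on its left to a $C^5$ function $\ell_-$. Near zero, $\chi(u)=\ell(t_1+u)-\ell_-(t_1+u)$ vanishes for $u\le0$ and satisfies $\chi'(u)\ge cu^2$ for $u\ge0$. Add to each cell the nonnegative function
$$\ell(t_1-\eta+t)+\ell(t_1-\eta-t)-2\ell(t_1-\eta)=\ell''(t_1-\eta)t^2+\chi(|t|-\eta)+O(t^4).$$
The wall is nonnegative on $D$, and it is at least $c|t|^3$ when $|t|\ge2\eta$. For small $r$, Lemma 5 therefore applies with $e=7/2$.

Put $X_v=2(\tau_v+1)$, let $Q(\tau)=F(X)$ up to a constant, and start at $X^0$. The wall term of $\Theta$ for $v$ vanishes on $[-1,1]$. Outside this interval it is at least $c\eta^{-1/2}(|\tau_v|-1)^3$.

By (5), on $\mathcal L$ the point $X$ is within $O^*(\eta^c)$ of its projection $\bar X$ onto $[0,4]^N$, and $F(\bar X)\le\Gamma+1$. So $\bar X$ is readable and $\bar X\le2$. Thus $X$ has the same heavy values as $\bar X$, and the upper walls are inactive.

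The derivative of a lower wall is nonpositive, and it is zero when $X_v>0$. At an $\epsilon$-KKT point, (5) therefore gives (2) for $\bar X$, and Lemma 2 proves hardness. Since $X$ is affine in $x$, the count of segments is unchanged. □

In Case 3 our walls have inverse-polynomial relative error, which is too coarse for Lemma 2. We need a quadratic program that tolerates such errors. Given weights $\omega_v\in(0,1]$, call $X\in[0,1]^N$ a *graded $\theta$-KKT point* of $F$ if
$$X_v>0\ \Rightarrow\ \partial_vF\le\theta\omega_v,\qquad X_v<1\ \Rightarrow\ \partial_vF\ge-\theta\omega_v.$$

We reduce from UniqueForwardEOPL+1, which is UEOPL-complete by the reductions in [8]. Its input consists of circuits $\mathrm{succ}$ and $\mathrm{ind}$, the latter with $k$ output bits. A *vertex* is a string $u$ with $\mathrm{succ}(u)\ne u$, and its *index* is $\mathrm{ind}(u)$. The zero string is a vertex of index 0. A solution is either a vertex whose successor is not a vertex of the next index, or two distinct vertices of the same index.

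**Lemma 6** *From such an instance one can construct in polynomial time a quadratic $F$, weights $\omega_v$, and polynomially bounded numbers $P$ and $1/\theta$, with two properties. The absolute coefficients of $\partial_vF$ sum to at most $P\omega_v$. Every rational graded $\theta$-KKT point yields a solution in polynomial time.*

*Proof* We use geometrically decreasing weights, as in [7,13]. These let a variable control variables of smaller weight. To send information in the other direction, we introduce registers based on the Motzkin–Straus form [14]. We wire them along a halving recursion of the kind used for downward self-reducibility [11].

*Records.* Consider the circuit that computes $\mathrm{ind}(u)$ and tests $\mathrm{succ}(u)\ne u$. Encode it by sites and conflicts as in Section 3, with a two-valued site for each input bit, and with no blanks or clock. Give every site a twin, and let unequal values of twins conflict. There are now $d$ sites, each with at most four values.

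The valid assignments, called *records*, correspond bijectively to vertices. Because of the twins, every value outside a record conflicts with a value in it.

*Gates.* A gate is a variable $z$ with one of the energies
$$z(\tfrac32-x-y),\qquad z(\tfrac12-x-y),\qquad z(x-\tfrac12),\qquad z(\tfrac12-x).$$
These implement AND, OR, NOT and copy.

*Registers.* A register has a variable $X_v$ for each value, with site sums $m_i$ and mean $\phi=\frac1d\sum_im_i$. It reads a $k$-bit *target* and a *hint* vector $(y_v)$. Its energy is
$$M\Delta(X)-\phi^2+\sum_vc_vX_v,\qquad\Delta(X)=\sum_i(m_i-\phi)^2+2\sum_{\text{conflicts}}X_vX_{v'},$$
where
$$c_v=3\,\mathrm{mis}_v+\rho\big(L-(L+1)y_v\big).$$
Here $\mathrm{mis}_v$ is affine in the target. It is 1 if $v$ gives an index bit a value different from the target bit, and 0 otherwise. The *outputs* of the register are gates $z_v$ that copy $X_v$.

*Wiring.* From top to bottom, place registers $O_k,R_{k-1},O_{k-1},\dots,R_0,O_0$. Each takes one layer, and its outputs take the next. Let $f_j$ be the sum of the outputs of $R_j$ at its first site. The targets, in binary, are
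$$O_j:\ (f_{k-1},\dots,f_j,1,\dots,1),\qquad R_j:\ (f_{k-1},\dots,f_{j+1},0,1,\dots,1).$$
Both $O_{j+1}$ and $R_j$ take the outputs of $O_j$ as their hint.

Below $O_0$, place a layered Boolean circuit. If all $f_j=0$, it outputs the record of the zero string. Otherwise it takes the least $j$ with $f_j=1$, reads the vertex $u$ from the outputs of $R_j$, and outputs the record of $\mathrm{succ}(u)$ when that is a vertex. Insert a register with the same target as $O_0$ between any two consecutive layers of this circuit. Each register in the resulting chain, starting from $O_0$, takes its hint from the next one. The last takes its hint from the output of the circuit. Every hint is then at most five layers below its reader.

Let $N$ be the total number of variables, and set
$$\Omega=100N,\quad L=10^5d,\quad M=10^7d^2,\quad\zeta=\frac1{100d},\quad\rho=\frac{\zeta}{4NL\Omega^5},\quad\theta=\frac\rho2.$$
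Layer $i$ and its variables have weight $\Omega^{-i}$, and $F$ is the weighted sum of the energies. The bound on the coefficients follows.

*Decoding.* Fix a graded $\theta$-KKT point. If the inputs of a gate are within $0.1$ of Boolean values, its own energy has a derivative of magnitude at least $0.3$. Relative to its weight, lower layers contribute at most $0.03$ and hints at most $0.01$. So the gate takes exactly the correct Boolean value.

Work from the top down, using part 1 of Lemma 8 (see Appendix). Every gate is correct. Every register is either *off* and outputs zero, or *on* and outputs a record with its target index. By part 2 of that lemma, a register whose hint is a record with its target index is on, unless we obtain a solution of the second kind. Assume that this exception never occurs.

The bottom circuit outputs a record of index $(f_{k-1},\dots,f_0)$, unless $u$ is a solution of the first kind. So the whole chain is on, including $O_0$.

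Now suppose that $O_j$ is on. If $f_j=0$, then $O_j$ and $R_j$ have the same target. Then $R_j$ is on, which contradicts $f_j=0$. Hence $f_j=1$. So $O_j$ and $O_{j+1}$ have the same target, and $O_{j+1}$ is on. By induction, $O_k$ holds a vertex of index $2^k-1$. This vertex is a solution of the first kind. □

**Theorem 3** *For rational $p\in(0,1)$ and $q\in(2,3)$, Descent-KKT with $\ell(t)=|t|^q$ is UEOPL-hard on well-scaled instances.*

*Proof* We use the classical identity [16]
$$\int_{-1}^1|y-z|^\lambda(1-z^2)^{-(1+\lambda)/2}\,dz=\frac{\pi}{\cos(\pi\lambda/2)}\qquad(|y|\le1,\ 0<\lambda<1).$$
Take $\lambda=q-2$, and let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-z^2)^{-(1+\lambda)/2}$. For suitable constants $c_0,c_2>0$, the even function
$$W(y)=\int|y-z|^q\,d\mu(z)-c_0-c_2y^2$$
vanishes on $[-1,1]$. For $y\ge1$, concavity of $u^\lambda$ gives $W''(y)\ge(y+1)^\lambda-2^\lambda$. Hence $W'(y)\ge c\min\{(y-1)^2,y-1\}$.

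Replace $\mu$ by equal masses at $J$ evenly spaced quantiles $z_i$, computed within $1/J$. Call the resulting function $W_J$. The two measures have transport distance $O(1/J)$, and both are supported on $[-1,1]$. So
$$|W_J'(y)-W'(y)|\le C(1+|y|)/J,\qquad W_J(y)\ge|y|^q/2-C.$$

Take $F,\omega,P,\theta$ from Lemma 6, and put $\eta_v=\eta\,\omega_v^{1/q}$. Add to cell $v$ the terms
$$\sum_{i=1}^J\ell\big(J^{-1/q}(t-\eta_vz_i)\big)-c_0\eta_v^q=c_2\eta_v^{q-2}t^2+\eta_v^qW_J(t/\eta_v).$$
Put $y_v=t_v/\eta_v$ and $X_v=(1+y_v)/2$. Let $Q=\nu F(X)$ up to a constant, and start at the centre. The numbers $1/\nu$ and $J$ will be polynomially bounded. Let $B$ exceed them, as well as $N$, $P$, $1/\theta$ and every $1/\omega_v$.

For small $r$, Lemma 5 applies with $e=q$. At an $\epsilon$-KKT point in $\mathcal L$, (5) gives
$$W_J'(y_v)+\frac{\nu}{2\omega_v}\partial_vF(X)=O^*(\eta^c).\tag{6}$$
This remains true when we replace $y$ by a close rational approximation.

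Apply (6) at a coordinate where $|y_v|=Y:=\|y\|_\infty$. For small $\eta$ we get $W'(Y)\le C(\nu P+1/J)(1+Y)$, and so $Y\le1+C\sqrt{\nu P+1/J}$.

Let $\bar X$ be the projection of $X$ onto $[0,1]^N$. If $\bar X_v>0$, then $W'(y_v)\ge0$, and (6) yields
$$\frac{\partial_vF(\bar X)}{\omega_v}\le CP\sqrt{\nu P+1/J}+\frac C{\nu J}+O^*(\eta^c).$$
The symmetric lower bound holds if $\bar X_v<1$. Choose an inverse-polynomial $\nu$, then a polynomial $J$, and then a small $\eta$, so that the right side is at most $\theta$. Then $\bar X$ is a graded $\theta$-KKT point, and Lemma 6 applies. □

We do not know whether Case 3 is also PLS-hard. Nondifferentiable losses are not covered, and Lemma 4 uses the constraints $x\ge0$.

## Appendix

**Lemma 7** *Let $G(z,u)$ be a polynomial of bounded degree with moderate coefficients, and suppose that $G\ge B^{-C}\|(z,u)\|-B^C$. If $G(\cdot,0)$ is a trap with margin $\gamma$, then for large $K$ the function $G+K\|u\|^2$ is a trap with starting point $(z^0,0)$ and margin $\gamma/2$.*

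*Proof* The growth condition puts the new level set in a moderate ball that does not depend on $K$. On that set, $K\|u\|^2=O^*(1)$. So $G$ and $\nabla_zG$ differ from their values at $(z,0)$ by $O^*(K^{-1/2})\le\gamma/2$. The added term is nonnegative and does not affect $\nabla_z$. Hence the level and gradient conditions at $(z,u)$ imply those of the original trap at $z$. □

**Lemma 8** *At a graded $\theta$-KKT point of the program in Lemma 6, consider a register with a Boolean target.*

1. *Either the register is off, meaning that $\phi<\zeta$ and hence all $X_v<0.01$, or it is on, meaning that $X$ is at least $0.9$ on a record with the target index and is zero elsewhere.*
2. *Suppose that it is off, its outputs are zero, and its hint is a record $Y$ with the target index. Then the largest entries of its sites form a record $Y'\ne Y$ with the same index.*

*Proof* Divided by the weight of the register, the partial derivatives of $F$ are
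$$G_v=M\partial_v\Delta-2\phi/d+c_v-z_v/\Omega.$$
Since $G_v\le\theta$ whenever $X_v>0$,
$$2M\Delta-2\phi^2+\sum_v(c_v-z_v/\Omega)X_v\le\theta d\phi.\tag{7}$$
If $X$ vanishes outside a record $Y$, then $\sum_{v\in Y}\partial_v\Delta=0$, so
$$\sum_{v\in Y}G_v=-2\phi+\sum_{v\in Y}(c_v-z_v/\Omega).\tag{8}$$

Call $X$ *aligned* if $\phi>0$ and $\Delta\le10^{-4}\phi^2$. In that case $|m_i-\phi|\le\phi/100$, and the largest entry of each site is at least $\phi/5$. These entries cannot conflict, so they form a record $Y'$. Each $v\notin Y'$ conflicts with one of them, and therefore $\partial_v\Delta\ge\phi/3$.

1. Suppose that $\phi\ge\zeta$. By (7), $2M\Delta\le(2+d/\zeta)\phi^2$, so $X$ is aligned. For $v\notin Y'$ we have $G_v\ge M\phi/3-2\phi-1>\theta$, so $X_v=0$. In particular $\phi\le1$.

The sum (8) for $Y'$ is at most $d\theta$. This rules out $\mathrm{mis}_v=1$ on $Y'$, so $Y'$ has the target index. The sum is then at most $-2\zeta+dL\rho<-d\theta$. Hence some $X_v$ equals 1, and alignment makes all entries on $Y'$ at least $0.9$.

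2. Suppose first that $X$ is aligned. If $Y'$ had the wrong index, (7) would give $3\phi/5\le2\phi^2+2d\rho\phi$, which is false. So either the claim holds or $Y'=Y$. In the latter case, $G_v\ge L\rho>\theta$ for all $v\notin Y$.

Suppose next that $X$ is not aligned. Then (7) gives $M\phi\le2\cdot10^4d\rho$. Since $\partial_v\Delta\ge-2\phi$, we have $G_v\ge L\rho-3M\phi>\theta$ for all $v\notin Y$.

So if the claim fails, $X$ vanishes outside $Y$. By (8), $\sum_{v\in Y}G_v=-2\phi-d\rho<-d\theta$. This is impossible, because every $X_v$ is less than 1. □
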